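# Minimax bias in low rank recovery of density matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how small the bias of an estimator of an $m\times m$ density matrix can be when the estimate must itself be a density matrix. The data are the outcomes of measurements of $n$ independent observables, each with at most $k$ distinct eigenvalues. For every such design and every estimator, the maximal Schatten $p$-norm of the bias over the states of rank at most $r$, $r\ge6$, is at least a constant times $r^{1/p}\tau\wedge\tau^{1-1/p}\wedge1$, where $\tau=m/\sqrt{nk}$. This is also the order of the whole minimax error. For the Pauli basis, the same holds for all $r\ge2$ and fails for $r=1$. If the observables may be chosen sequentially, the nuclear norm bias drops from $r\tau$ to at most $(r\tau)^2$ times a logarithmic factor.

*Keywords and phrases:* bias, low rank matrix estimation, minimax lower bounds, quantum state tomography, sequential design

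## 1. Introduction

Let $\mathbb H_m$ be the space of Hermitian $m\times m$ matrices, let
$$\mathcal S:=\{S\in\mathbb H_m: S\ge0,\ \mathrm{tr}(S)=1\}$$
be the set of density matrices (states), and let $\mathcal S_r$ consist of the states of rank at most $r$. When an observable $X\in\mathbb H_m$ is measured in a state $\rho$, an eigenvalue with spectral projection $M$ is returned with probability $\mathrm{tr}(\rho M)$. We measure $X_1,\dots,X_n$ on $n$ copies of an unknown state and record the couples $(X_j,Y_j)$, where $Y_j$ are the outcomes.

By an *independent $k$-outcome design* we mean that $X_1,\dots,X_n$ are independent, with arbitrary distributions $\Pi_1,\dots,\Pi_n$, and that each has at most $k$ distinct eigenvalues, $2\le k\le m$. Deterministic designs are included. An estimator is called *physical* if it takes its values in $\mathcal S$.

Koltchinskii [11] considered independent designs for which $n^{-1}\sum_jY_jX_j$ is an unbiased estimator of $\rho$. He observed that the projection $\hat\rho$ of this matrix onto $\mathcal S$ adapts to the rank of $\rho$ with no penalty. The constraint does the work of a penalty, and, like a penalty, it shifts the mean of the estimator. However, there is now no tuning parameter with which to trade bias for variance. This suggests a question: *how much of the error of $\hat\rho$ is bias, and could another physical estimator, however noisy, have much less of it?*

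Denoting the Schatten $p$-norm by $\|\cdot\|_p$, $1\le p\le\infty$, put
$$b_{p,r}(\tilde\rho):=\sup_{\rho\in\mathcal S_r}\|\mathbb E_\rho\tilde\rho-\rho\|_p,\qquad \tau:=\frac m{\sqrt{nk}},\qquad \phi_{p,r}(\tau):=r^{1/p}\tau\wedge\tau^{1-1/p}\wedge1 .$$
We prove that, for all $n$ and all $6\le r\le m$,
$$\inf\, b_{p,r}(\tilde\rho)\ \asymp\ \inf\sup_{\rho\in\mathcal S_r}\mathbb E_\rho\|\tilde\rho-\rho\|_p\ \asymp\ \phi_{p,r}(\tau),\tag{1.1}$$
with numerical constants. The infima are over all independent $k$-outcome designs and all physical estimators (Theorems 1 and 2). Thus, making the *expectation* of a physical estimator close to $\rho$ takes as many measurements as estimating $\rho$. In the commutative case there is no such effect, since the empirical distribution is both physical and unbiased. We also show that sequential designs escape the lower bound (Theorem 3).

The closest earlier result is due to Schwemmer et al. [16]. They proved that no physical estimator is exactly unbiased and showed by simulation that the bias of standard estimators is substantial. Their argument does not give a rate. For a classical predecessor, see Hoeffding [10].

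The *risk* is well understood. We refer to Flammia et al. [6], Koltchinskii and Xia [12] and Xia and Koltchinskii [17] for the Pauli basis, to Haah et al. [9], Guţă et al. [8] and Nayak and Zhou [15] for $k=m$, and to Acharya et al. [1] for general $k$ and $r=m$. Lower bounds on the risk do not bound the bias from below, whereas our bound implies one on the risk. It is also known that nonadaptive designs have only a $n^{-1/2}$ rate in infidelity and relative entropy, because the outcomes remain noisy at the boundary of $\mathcal S$ (Mahler et al. [14], Ferrie and Blume-Kohout [5]). The same mechanism produces the power of $n$ in (1.1). Most of the work below concerns the dependence on $m$, $r$ and $k$.

## 2. Physical estimators with small bias

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the norm of $\mathbb C^m$, and $\langle\cdot,\cdot\rangle$ for the inner products of $\mathbb C^m$ and $\mathbb H_m$, the latter being $\mathrm{tr}(AB)$. The positive and negative parts of $A$ are $A_+,A_-\ge0$. For a subspace $L\subset\mathbb C^m$, $P_L$ is the orthogonal projection onto $L$,
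$$\mathbb H(L):=\{A\in\mathbb H_m:A=P_LAP_L\},\qquad \mathbb H^0(L):=\{A\in\mathbb H(L):\mathrm{tr}(A)=0\}.$$
The letters $c,C,C_1,\dots$ denote positive numerical constants. Random unit vectors, subspaces and unitaries are always uniformly distributed. Averaging over them is denoted by $\mathbf E$ and $\mathbf P$, while $\mathbb E_\rho$ refers to the data.

Two standard formulas will be used. If $w$ is a random unit vector in a space $L$ of dimension $q$, then
$$\mathbf P\{|\langle v,w\rangle|^2\ge x|v|^2\}=(1-x)^{q-1},\qquad 0\ne v\in L,\quad 0<x<1.\tag{2.1}$$
If $q\ge2$ and $U$ is a random unitary operator in $L$, then
$$\mathbf E\langle UAU^*,B\rangle^2=\frac{\|A\|_2^2\|B\|_2^2}{q^2-1},\qquad A,B\in\mathbb H^0(L).\tag{2.2}$$

For $S\in\mathcal S$ and $\rho\in\mathcal S_r$, the matrix $S-\rho$ has trace zero and at most $r$ negative eigenvalues. Hence $\|S-\rho\|_1\le2r^{1-1/p}\|S-\rho\|_p$. The expectation of a physical estimator is a state, so
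$$b_{1,r}(\tilde\rho)\le2r^{1-1/p}\,b_{p,r}(\tilde\rho).\tag{2.3}$$
This will reduce the lower bound to the case $p=1$.

An estimator with small bias need not be close to $\rho$: it could, for instance, always be a pure state. What it must do is put some mass near each part of the range of $\rho$. To measure this mass, take a subspace $F$, a unit vector $w\in F$ and $S\in\mathcal S$. Let $v_1,\dots,v_m$ be the columns of $P_FS^{1/2}$, so that $\sum_iv_iv_i^*=P_FSP_F$, and define
$$T_{F,w}(S):=\sum_{i=1}^m|v_i|^2\,I\bigl(|\langle v_i,w\rangle|^2\ge|v_i|^2/4\bigr).$$
Then $0\le T_{F,w}(S)\le\langle S,P_F\rangle\le1$.

**Lemma 1.** *If $w$ is a random unit vector in a subspace $G\subset F$ of dimension $q$, then*
$$2^{1-q}\langle S,2P_G-P_F\rangle\le\mathbf E\,T_{F,w}(S)\le(3/4)^{q-1}\langle S,P_F\rangle.\tag{2.4}$$
*In particular, suppose that $\rho\in\mathcal S_r$, $P_F\rho P_F=tP_G$, and $\tilde\rho$ is a physical estimator with $b_{1,r}(\tilde\rho)\le qt/2$. Then*
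$$\mathbf E\,\mathbb E_\rho T_{F,w}(\tilde\rho)\ge2^{-q}qt.\tag{2.5}$$

*Proof.* Apply (2.1) to $P_Gv_i$. For $v_i\ne0$, the event in the $i$th indicator has probability at most $(3/4)^{q-1}$. Its probability is at least $2^{1-q}$ when $|P_Gv_i|^2\ge|v_i|^2/2$. Since
$$|v|^2I\bigl(|P_Gv|^2\ge|v|^2/2\bigr)\ge2|P_Gv|^2-|v|^2,$$
summation over $i$ gives (2.4). Bound (2.5) follows because $\langle\rho,2P_G-P_F\rangle=qt$ and $\|2P_G-P_F\|\le1$. □

The two sides of (2.4) will be used for subspaces of very different dimensions. The mass near $w$ is relatively large if $w$ lies in the range of the state, and it is exponentially small in $m$ if the state does not depend on $w$. The next section provides the means to compare these two situations.

## 3. Change of measure inequalities for independent measurements

Fix an independent $k$-outcome design and put $N:=nk$. For an eigenvalue $y$ of $x\in\mathbb H_m$, let $M=M(x,y)$ be its spectral projection, and write $M_j:=M(X_j,Y_j)$. Let $\nu_j(dx,dy)$ be $\Pi_j(dx)$ times the counting measure on the spectrum of $x$. With respect to $\nu_1\times\dots\times\nu_n$, the data have density
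$$f_\rho=\prod_{j=1}^n\langle\rho,M_j\rangle .$$
We have $\int M\,d\nu_j=I_m$, and $\nu:=\sum_j\nu_j$ has total mass at most $N$.

Call $\rho_0\in\mathcal S$ a *reference state* if
$$\int\frac{\mathrm{tr}(M)}{\langle\rho_0,M\rangle}\,d\nu\le4Nm,\qquad\int\frac{d\nu}{\langle\rho_0,M\rangle^3}\le32Nm^3.\tag{3.1}$$

**Lemma 2.** *If $m\ge5$, there is a reference state of rank $4$.*

*Proof.* Let $4\rho_0$ be the projection onto a random subspace of dimension 4. For a unit vector $v$, the variable $4\langle\rho_0v,v\rangle$ has the distribution $\mathrm{Beta}(4,m-4)$. Therefore
$$\mathbf E\langle\rho_0v,v\rangle^{-1}=\tfrac43(m-1),\qquad\mathbf E\langle\rho_0v,v\rangle^{-3}=\tfrac{32}3(m-1)(m-2)(m-3).$$
The ratio $\langle\rho_0,M\rangle/\mathrm{tr}(M)$ is an average of variables $\langle\rho_0v,v\rangle$, and $\mathrm{tr}(M)\ge1$. By the inequalities of Jensen and Markov, each bound in (3.1) fails with probability at most $1/3$. □

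From now on, $\rho_0$ is a reference state of rank at most 4. Define the quadratic form
$$J(A):=\int\frac{\langle A,M\rangle^2}{\langle\rho_0,M\rangle}\,d\nu,\qquad A\in\mathbb H_m.$$
On matrices of trace zero, it is the Fisher information at $\rho_0$. Its analogue at the maximally mixed state underlies the risk bounds in [1]. Since $\|M\|_2^2=\mathrm{tr}(M)$, (3.1) gives $J(A)\le4Nm\|A\|_2^2$. In the setting of (2.2), it also gives
$$\mathbf EJ(UAU^*)\le\frac{4Nm}{q^2-1}\|A\|_2^2,\qquad A\in\mathbb H^0(L).\tag{3.2}$$

Thus, for a typical pair of pure states, the value of $J$ at their difference is at most of order $N/m$. A general design can be far more informative about particular pairs. The next statement limits the effect of such pairs. Its proof adapts the Gaussian shift argument for the dual Sudakov inequality (see [13], Section 3.3) to the quadratic map $w\mapsto ww^*$.

**Proposition 1.** *Let $m\ge16$. There is a subspace $L\subset\ker\rho_0$ of dimension $d\ge m/2$ whose unit sphere can be partitioned into at most $4e^{m/50}$ Borel cells so that*
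$$J(ww^*-vv^*)\le C_1N/m$$
*whenever $v$ and $w$ belong to the same cell.*

*Proof.* The matrix $V:=\int M\langle\rho_0,M\rangle^{-1}d\nu\ge0$ has trace at most $4Nm$. Hence at most $m/4$ of its eigenvalues exceed $16N$. Let $L$ be the intersection of $\ker\rho_0$ with the span of the remaining eigenvectors. Its dimension is at least $3m/4-4\ge m/2$.

Let $g$ be a standard complex Gaussian vector in $L$, with $\mathbf Egg^*=P_L$, and put $a:=m/100$. For a unit vector $w\in L$, let $\Gamma_w$ be the law of $z=\sqrt a\,w+g$, and let $\Gamma$ be the law of $g$. With $K(z):=(zz^*-P_L)/a$, we have
$$K(z)-ww^*=a^{-1/2}(wg^*+gw^*)+a^{-1}(gg^*-P_L).$$
The two terms are uncorrelated, so
$$\mathbf E\langle K(z)-ww^*,M\rangle^2=\frac{2|P_LMw|^2}a+\frac{\|P_LMP_L\|_2^2}{a^2}\le\frac{2\langle Mw,w\rangle}a+\frac{\mathrm{tr}(M)}{a^2}.$$
It follows that
$$\mathbf EJ(K(z)-ww^*)\le\frac{32N}a+\frac{4Nm}{a^2}=:\beta,$$
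and $\beta$ is a numerical multiple of $N/m$.

The set $\mathcal B_w:=\{z\in L:J(K(z)-ww^*)\le2\beta\}$ therefore satisfies $\Gamma_w(\mathcal B_w)\ge1/2$. Since $\int(d\Gamma_w/d\Gamma)^2d\Gamma=e^{2a}$, the Cauchy–Schwarz inequality gives $\Gamma(\mathcal B_w)\ge e^{-2a}/4$. If $J(ww^*-vv^*)>8\beta$, then $\mathcal B_w$ and $\mathcal B_v$ are disjoint. So a maximal family of unit vectors separated in this sense has at most $4e^{2a}$ members. Assigning each $w$ to the first member $v$ with $J(ww^*-vv^*)\le8\beta$ gives the partition, with $C_1N/m=32\beta$. □

The first part of the next proposition is the usual $\chi^2$ bound (see Derumigny and Schmidt-Hieber [4] for the use of such bounds in the study of bias). It is too weak when the expectations involved are very small. In the second part, the main term is homogeneous of degree one in the statistic.

**Proposition 2.** *Let $T$ be a statistic with values in $[0,1]$.*

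*(i) If $\rho,\rho'\in\mathcal S$ and $\rho'\ge\rho_0/4$, then*
$$\mathbb E_\rho T\le e^{2J(\rho-\rho')}(\mathbb E_{\rho'}T)^{1/2}.$$

*(ii) Suppose that $\rho,\rho_+,\rho_-\in\mathcal S$, $\rho\ge\rho_0/4$ and*
$$J(\rho_\pm-\rho)\le\Lambda,\qquad\|\rho_\pm-\rho\|_1\le\varepsilon,\qquad\|\rho_++\rho_--2\rho\|_1\le\varepsilon^2.\tag{3.3}$$
*Then*
$$\mathbb E_\rho T\le e^{2\Lambda+1}\bigl(\mathbb E_{\rho_+}T\ \mathbb E_{\rho_-}T\bigr)^{1/2}+CNm^3\varepsilon^4.$$

*Proof.* Part (i) follows from the Cauchy–Schwarz inequality, from $T^2\le T$, and from
$$\mathbb E_{\rho'}\Bigl(\frac{f_\rho}{f_{\rho'}}\Bigr)^2=\prod_{j=1}^n\Bigl(1+\int\frac{\langle\rho-\rho',M\rangle^2}{\langle\rho',M\rangle}\,d\nu_j\Bigr)\le e^{4J(\rho-\rho')}.$$

For (ii), put
$$\delta_j^\pm:=\frac{\langle\rho_\pm-\rho,M_j\rangle}{\langle\rho,M_j\rangle},\qquad\eta_j:=\delta_j^++\delta_j^-+\delta_j^+\delta_j^-.$$
The variables $\eta_j$ are independent, and $f_{\rho_+}f_{\rho_-}=f_\rho^2\prod_j(1+\eta_j)$. Since $\mathbb E_\rho\delta_j^\pm=0$ and $\sum_j\mathbb E_\rho(\delta_j^\pm)^2\le4\Lambda$, we have $\sum_j\mathbb E_\rho\eta_j\ge-4\Lambda$. By (3.3) and (3.1),
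$$\sum_j\mathbb E_\rho\eta_j^2\le2\varepsilon^4\int\Bigl(\frac1{\langle\rho,M\rangle}+\frac1{\langle\rho,M\rangle^3}\Bigr)d\nu\le2^{13}Nm^3\varepsilon^4=:\theta.$$
The inequalities of Markov and Chebyshev show that, with probability at least $1-5\theta$,
$$\sum_j\eta_j^2\le\frac14\qquad\text{and}\qquad\sum_j\eta_j\ge-4\Lambda-1 .$$
As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, on this event $f_\rho\le e^{2\Lambda+1}(f_{\rho_+}f_{\rho_-})^{1/2}$. Multiply by $T$, integrate and apply the Cauchy–Schwarz inequality. The complementary event contributes at most $5\theta$. □

## 4. Lower bounds on the bias

We now combine Lemma 1 with the inequalities of Section 3. Randomized estimators need no separate treatment, since averaging over the randomization preserves both physicality and bias.

**Theorem 1.** *There is a numerical constant $c>0$ such that, for all $n\ge1$, $6\le r\le m$ and $p\in[1,\infty]$, for every independent $k$-outcome design and every physical estimator $\tilde\rho$,*
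$$b_{p,r}(\tilde\rho)\ge c\,\phi_{p,r}(\tau).$$

*Proof.* It suffices to prove, for all $6\le r\le m$, that
$$b:=b_{1,r}(\tilde\rho)\ge c\,(r\tau\wedge1).\tag{4.1}$$
Indeed, (2.3) then gives $b_{p,r}\ge\frac c2q^{1/p-1}(q\tau\wedge1)$ for all integers $6\le q\le r$. One takes $q=r$ if $r\tau\le1$, and $q=6\vee\lceil1/\tau\rceil$ otherwise.

Let $\rho_0$ be given by Lemma 2. We fix a sufficiently large numerical integer $\kappa\ge100$ and then a sufficiently small numerical constant $c_0\le1/8$. Put
$$s:=1\vee\lfloor r/\kappa^2\rfloor,\qquad t:=c_0(\tau\wedge r^{-1}).$$
Then $st\asymp r\tau\wedge1$, $st\le1/8$, and
$$t^2N/m\le c_0^2\,m.\tag{4.2}$$
We may assume that $b\le st/2$, since otherwise (4.1) holds. In each of the three cases below a subspace $F$ is specified, and $T_w$ stands for $T_{F,w}(\tilde\rho)$. We will repeatedly use the bounds
$$\mathbb E_ST_w\le\mathbb E_S\langle\tilde\rho,P_F\rangle\le\langle S,P_F\rangle+b,\qquad S\in\mathcal S_r.\tag{4.3}$$

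*Case 1: $t\ge e^{-m/100}$.* Since $t\le c_0$, we have $m\ge100\log(1/c_0)$. So $m$ is large, and $s\le m/100$. Let $F:=L$ be the subspace of Proposition 1, and choose a vector $w_i$ in each cell.

Let $G$ be a random $s$-dimensional subspace of $F$, let $w$ be a random unit vector in $G$, and put $G':=G\ominus\mathbb Cw$. Consider the states
$$\rho:=(1-st)\rho_0+tP_G,\qquad\rho_i:=(1-st)\rho_0+tP_{G'}+tw_iw_i^*.$$
Here $\rho\in\mathcal S_r$. If $w$ is in the $i$th cell, then $J(\rho-\rho_i)\le C_1c_0^2m\le m/200$ by (4.2). Hence Proposition 2(i) gives
$$\mathbb E_\rho T_w\le e^{m/100}\Bigl(\sum_i\mathbb E_{\rho_i}T_w\Bigr)^{1/2}.$$

Given $G'$, the states $\rho_i$ are fixed and $w$ is a random unit vector in $F\ominus G'$. By (2.4), each term of the sum has average at most
$$(3/4)^{d-s}\le(3/4)^{0.48m}\le e^{-0.13m}.$$
Using (2.5) on the left and Jensen's inequality on the right, we get
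$$e^{-0.02m}\le2^{-s}st\le e^{m/100}\bigl(4e^{m/50}e^{-0.13m}\bigr)^{1/2}=2e^{-0.045m}.$$
This is impossible for large $m$.

In the remaining two cases, $t<e^{-m/100}$, and so $t\le c_0^{1/2}e^{-m/200}$. We apply Proposition 2(ii) with $\Lambda=m/200$ and $\varepsilon=4mt$. By (4.2), its remainder term is at most $Cm^9t^2$. Since $2^s\le2e^{m/400}$, for small $c_0$ its conclusion implies
$$\mathbb E_\rho T_w\le e^{1+m/100}\bigl(\mathbb E_{\rho_+}T_w\ \mathbb E_{\rho_-}T_w\bigr)^{1/2}+2^{-s-3}t.\tag{4.4}$$

*Case 2: $t<e^{-m/100}$ and $s=1$.* For a random orthonormal pair $(u,w)$ in $\ker\rho_0$, bound (3.2) gives
$$\mathbf EJ(ww^*-uu^*)\le\frac{8Nm}{(m-4)^2-1}\le\frac{96N}m.$$
We can therefore fix $u$ so that, with $F:=\ker\rho_0\cap u^\perp$, a random unit vector $w\in F$ satisfies
$$J(ww^*-uu^*)\le192N/m\tag{4.5}$$
with probability at least $1/2$. For such $w$, put
$$\rho_-:=\tfrac12(\rho_0+uu^*),\qquad\rho:=\rho_-+t(ww^*-uu^*),\qquad\rho_+:=2\rho-\rho_-.$$
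These states have rank at most 6 and satisfy the assumptions of Proposition 2(ii).

By (2.5) with $G=\mathbb Cw$, we have $\mathbb E_\rho T_w\ge t/2$. By (4.3), $\mathbb E_{\rho_+}T_w\le3t$. Thus (4.4) implies $\mathbb E_{\rho_-}T_w\ge ct\,e^{-m/50}$. The state $\rho_-$ does not depend on $w$, and $\langle\rho_-,P_F\rangle=0$. Averaging over $w$ and using (2.4) and (4.3), we obtain
$$\tfrac12ct\,e^{-m/50}\le(3/4)^{m-6}\,b.$$
Hence $b$ is at least a numerical multiple of $t$, which is (4.1).

*Case 3: $t<e^{-m/100}$ and $s\ge2$.* Because of the factor $2^{-s}$ in (2.5), we now need a substitute for (4.5) with an exponentially small exceptional set. To obtain one, we replace the vector $u$ by a subspace.

Put $\ell:=\kappa s$. Since $\kappa^2s\le r\le m$, we have $m\ge2\kappa^2$, $\ell+s\le m/50$ and $4+\ell+s\le r$. Let $L$ be as in Proposition 1, let $E$ be a random $\ell$-dimensional subspace of $L$, and put $F:=L\ominus E$. Choose $G$, $w$ and $G'$ in $F$ as in Case 1, and define
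$$\rho:=\Bigl(\frac12-st\Bigr)\rho_0+\frac1{2\ell}P_E+tP_G .$$
Then $\rho\in\mathcal S_r$ and $\rho\ge\rho_0/4$. Call $w$ *regular* (for $E$) if there is $H\in\mathbb H(L)$ with
$$P_FHP_F=0,\quad\mathrm{tr}(H)=1,\quad\|H\|_2\le1,\quad J(ww^*-H)\le2^{12}N/m.\tag{4.6}$$
The regular pairs $(E,w)$ form a closed set. We first show that
$$\mathbf E\bigl[I(w\text{ is regular})\,\mathbb E_\rho T_w\bigr]\ge2^{-s-2}st.\tag{4.7}$$

By (3.2), the trace of the form $J$ restricted to $\mathbb H^0(E\oplus G)$ has expectation at most
$$4Nm\,\frac{(\ell+s)^2-1}{d^2-1}\le\frac{64\ell^2N}m.$$
Let $\Omega$ be the event that this trace is at most $128\ell^2N/m$. It depends only on $(E,G)$, and $\mathbf P(\Omega)\ge1/2$. On $\Omega$, the same bound holds for the trace of $J$ on $\mathbb H^0(R)$, where $R:=E\oplus\mathbb Cw$.

Condition on any $R$ with this last property. Then $w$ is a random unit vector in $R$, and $E=R\ominus\mathbb Cw$. At most $\ell^2/16$ eigenvalues of $J$ on $\mathbb H^0(R)$ exceed $2^{11}N/m$. Let $\mathcal P$ be the orthogonal projection in $\mathbb H(R)$ onto the span of the corresponding eigenvectors and of $P_R$. By (2.2),
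$$\mathbf E\bigl(\|\mathcal P(ww^*)\|_2^2\,\big|\,R\bigr)\le\frac1{\ell+1}+\frac{\ell^2/16}{(\ell+1)(\ell+2)}\le\frac18 .$$
So the 2-Lipschitz function $w\mapsto\|\mathcal P(ww^*)\|_2$ has median at most $1/2$. By concentration of measure on the sphere ([13], Section 1.1), it exceeds $1/\sqrt2$ with conditional probability at most $2e^{-c\ell}$. This is at most $2^{-s-3}$ if $\kappa$ is large.

Suppose that $\|\mathcal P(ww^*)\|_2\le1/\sqrt2$, and put $D:=ww^*-\mathcal P(ww^*)$. Then
$$\mathrm{tr}(D)=0,\qquad\langle Dw,w\rangle=\|D\|_2^2\ge\tfrac12,\qquad J(D)\le2^{11}\|D\|_2^2N/m.$$
The matrix $H:=ww^*-D/\|D\|_2^2$ lies in $\mathbb H(R)$ and satisfies $\langle Hw,w\rangle=0$ and $\|H\|_2^2=\|D\|_2^{-2}-1\le1$. Since $P_FP_R=ww^*$, all the conditions (4.6) hold. We have proved that
$$\mathbf P\bigl(\Omega\cap\{w\text{ is not regular}\}\bigr)\le2^{-s-3}.$$
By (2.5), $\mathbf E[I(\Omega)\mathbb E_\rho T_w]\ge2^{-s-1}st$, and by (4.3), $\mathbb E_\rho T_w\le2st$. These three bounds give (4.7).

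Fix $E$ for which (4.7) holds conditionally. In each cell of Proposition 1 that contains a regular vector of $F$, choose one such vector, and let $H_i$ be a corresponding matrix from (4.6). Then $J(ww^*-H_i)\le CN/m$ for all $w$ in this cell.

We will move $\rho$ in the directions $\pm(ww^*-H_i)$, with a second order correction that preserves positivity. Let $B_i^\pm:=(2\ell)^{-1}P_E\mp tH_i$. In the decomposition $L=E\oplus F$, the $F$-block of this matrix is zero. Its $E$-block is at least $(4\ell)^{-1}P_E$, because $t\le1/(4\ell)$. Taking the inverse on $E$, put
$$\Sigma_i^\pm:=t^2P_FH_i(P_EB_i^\pm P_E)^{-1}H_iP_F\ge0 .$$
The Schur complement of the $E$-block in $B_i^\pm+\Sigma_i^\pm$ vanishes, so this matrix is nonnegative and has rank $\ell$. Moreover, $\mathrm{tr}(\Sigma_i^\pm)\le4\ell t^2\le t$. For regular $w$ in the $i$th cell, define
$$\begin{aligned}\rho_\pm&:=\rho\pm t(ww^*-H_i)+\Sigma_i^\pm-\mathrm{tr}(\Sigma_i^\pm)\rho_0\\&\phantom{:}=\bigl(\tfrac12-st-\mathrm{tr}(\Sigma_i^\pm)\bigr)\rho_0+(B_i^\pm+\Sigma_i^\pm)+tP_{G'}+(t\pm t)ww^*.\end{aligned}$$
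The second line shows that $\rho_\pm\in\mathcal S_r$ and $\langle\rho_\pm,P_F\rangle\le2st$. It also shows that $\rho_-=:\rho_{-,i}$ depends only on $i$ and $G'$. From the first line,
$$\|\rho_\pm-\rho\|_1\le(3+\sqrt m)t\le4mt,\qquad\|\rho_++\rho_--2\rho\|_1\le16\ell t^2\le(4mt)^2,$$
and, by (4.2) and $t<e^{-m/100}$,
$$J(\rho_\pm-\rho)\le Ct^2N/m+8Nm(8\ell t^2)^2\le Cc_0^2(m+m^5t^2)\le m/200 .$$

Therefore (4.4) applies. Together with (4.3), it gives
$$I(w\text{ is regular})\,\mathbb E_\rho T_w\le e^{1+m/100}\Bigl(3st\sum_i\mathbb E_{\rho_{-,i}}T_w\Bigr)^{1/2}+2^{-s-3}t,$$
where the sum is over the cells for which $H_i$ was chosen. Given $G'$, bounds (2.4) and (4.3) show that each term of the sum has average at most $3st(3/4)^{d-\ell-s}\le3st\,e^{-0.13m}$. In view of (4.7),
$$2^{-s-3}st\le6e\cdot st\,e^{-0.045m}.$$
This is impossible, since $s\le m/\kappa^2$ and $m\ge2\kappa^2$. The proof is complete. □

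The theorem has two direct consequences. Averaging physical estimates cannot remove the error, and an unbiased estimator must be far from physical.

**Corollary 1.** *Consider an independent $k$-outcome design, and let $6\le r\le m$.*

*(i) Suppose that the experiment is repeated any number of times, and let $\bar\rho$ be the average of the resulting physical estimates. Then*
$$\sup_{\rho\in\mathcal S_r}\mathbb E_\rho\|\bar\rho-\rho\|_p\ge c\,\phi_{p,r}(\tau).$$

*(ii) Every integrable Hermitian estimator $Z$ with $\mathrm{tr}(Z)=1$ satisfies*
$$b_{1,r}(Z)+2\sup_{\rho\in\mathcal S_r}\mathbb E_\rho\,\mathrm{tr}(Z_-)\ge c\,(r\tau\wedge1).$$

*Proof.* Averaging does not change the bias, so (i) follows from Jensen's inequality. For (ii), apply (4.1) to $Z_+/\mathrm{tr}(Z_+)$, which is at nuclear norm distance $2\,\mathrm{tr}(Z_-)$ from $Z$. □

## 5. Upper bounds, sequential designs and the Pauli basis

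Let $\pi$ be the Hilbert–Schmidt projection onto $\mathcal S$. Xia and Koltchinskii [17], Theorem 8, proved that, for $Z\in\mathbb H_m$, $\rho\in\mathcal S_r$ and $\Delta:=\|Z-\rho\|$,
$$\|\pi(Z)-\rho\|_p\le2^{3/p+1}r^{1/p}\Delta\wedge2\Delta^{1-1/p}.\tag{5.1}$$
To match Theorem 1, we thus need an estimator that is accurate in the operator norm. We use a $k$-outcome version of the measurement in a random basis (cf. [1, 8]), and state it on an arbitrary subspace for later use.

**Lemma 3.** *For every orthogonal projection $Q$, there are a random observable $X$ with at most $k$ distinct eigenvalues and a Hermitian statistic $Z=Z(X,Y)$ such that $Z=QZQ$, $\|Z\|\le9m$ and $\mathbb E_\rho Z=Q\rho Q$ for all $\rho\in\mathcal S$. The average $\bar Z$ of $n$ independent copies satisfies, with probability at least $1-e^{-x}$,*
$$\|\bar Z-Q\rho Q\|\le\sqrt{\langle\rho,Q\rangle\,\alpha}+\alpha,\qquad\alpha:=C_2\frac{m(m+x)}{kn},\tag{5.2}$$
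*where $C_2\ge1$.*

*Proof.* Let $q$ be the rank of $Q$ and $\mu:=\langle\rho,Q\rangle$. If $q\le1$, take $X=Q$ and $Z=YQ$; then (5.2) follows from Bernstein's inequality. Otherwise, put $h:=(k\wedge q)-1$ and $d:=\lfloor q/(h+1)\rfloor$. Then $q/4\le hd\le q$, $d\le q/2$ and $d\le m/k$.

Let $M^{(1)},\dots,M^{(h)}$ project onto random mutually orthogonal $d$-dimensional subspaces of the range of $Q$, and let $X:=\sum_{i=1}^hiM^{(i)}$. Put $Z:=0$ if $Y=0$, and otherwise
$$Z:=\frac1{hd}\Bigl[Q+\frac{q^2-1}{q-d}\bigl(qM^{(Y)}-dQ\bigr)\Bigr].$$
For $M=M^{(1)}$ we have $\mathbf E\langle\rho,M\rangle=\mu d/q$. By polarization of (2.2),
$$\mathbf E\,\langle\rho,M\rangle(qM-dQ)=\frac{d(q-d)}{q^2-1}\Bigl(Q\rho Q-\frac\mu qQ\Bigr).$$
Hence $\mathbb E_\rho Z=Q\rho Q$.

Let $v$ be a unit vector in the range of $Q$. For $Y\ne0$, we have $|\langle Zv,v\rangle|\le1+8|q\langle M^{(Y)}v,v\rangle-d|$, and in particular $\|Z\|\le9m$. The variable $\zeta:=\langle Mv,v\rangle$ can be represented as $\gamma_d/\gamma_q$, where $\gamma_i$ are partial sums of independent standard exponential variables. Since $\zeta$ is independent of $\gamma_q$, we have $q\zeta=\mathbf E(\gamma_d|\zeta)$. Jensen's inequality yields $\|q\zeta-d\|_{L_j}\le Cj\sqrt d$ for $j\ge2$. Also, $\|\langle\rho,M\rangle\|_{L_2}\le\mu\|\zeta\|_{L_2}\le\sqrt2\,\mu d/q$. By the Cauchy–Schwarz inequality,
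$$\mathbb E_\rho|\langle Zv,v\rangle|^j\le h\,\mathbf E\,\langle\rho,M\rangle(1+8|q\zeta-d|)^j\le\mu\bigl(Cj\sqrt{m/k}\bigr)^j,\qquad j\ge2.$$
Bernstein's inequality and a union bound over a $1/4$-net of the sphere, of cardinality at most $9^{2m}$, give (5.2). □

Take $Q=I_m$. For $\tau\le1$, integration of (5.2) gives $\mathbb E_\rho\|\bar Z-\rho\|\le C\tau$. For $\tau>1$, we have $\phi_{p,r}(\tau)=1$, while the error of a physical estimator is at most 2. With (5.1), this proves the following statement and completes the proof of (1.1).

**Theorem 2.** *For the design of Lemma 3 with $Q=I_m$, and for all $n$, $r$ and $p$,*
$$b_{p,r}(\pi(\bar Z))\le\sup_{\rho\in\mathcal S_r}\mathbb E_\rho\|\pi(\bar Z)-\rho\|_p\le C\phi_{p,r}(\tau).$$

Next, consider *sequential* designs, in which each observable may depend on the earlier data. They are known not to improve the order of the nuclear norm risk, for $k=m$ [15] and for $r=m$ [1]. Their effect on the bias is different. The design below concentrates successively on the subspaces where $\rho$ is small, an idea taken from adaptive estimation in infidelity [3, 7, 14]. We combine it with sample splitting, so that each piece of $\rho$ has an unbiased estimator that is almost nonnegative.

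**Theorem 3.** *For all $1\le r\le m$, $2\le k\le m$ and $n\ge2$, there are a sequential design of $n$ observables with at most $k$ distinct eigenvalues and a physical estimator $\tilde\rho$ such that*
$$b_{1,r}(\tilde\rho)\le C\,(r\tau)^2\log^4n=C\,\frac{r^2m^2\log^4n}{kn}.$$

*Proof.* We may assume that $(r\tau)^2\log^4n$ is less than a small numerical constant. Then $n$ is large and $n\ge m$. Use Lemma 3 with batches of size $\lfloor n/(2\lceil\log_2n\rceil)\rfloor$ and with $x=6\log n$. The corresponding value of $\alpha$ satisfies $1/n\le\alpha\le C\tau^2\log^2n$, so $r^2\alpha$ is small. Put $\lambda_i:=2^{-i}$, and let $l$ be the largest integer with $\lambda_l\ge144r\alpha$. Then $1\le l\le\log_2n$.

Start with $Q_1:=I_m$. At step $i=1,\dots,l$, use two new batches with $Q=Q_i$, and denote their averages by $Z_i$ and $Z_i'$. Let $R_i$ be the spectral projection of $Z_i$ for the interval $(\lambda_i,\infty)$, and put
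$$Q_{i+1}:=Q_i-R_i,\qquad A_i:=Z_i'-Q_{i+1}Z_i'Q_{i+1}.$$
Finally, let $B:=\sum_i(A_i)_+$ and $\tilde\rho:=B/\mathrm{tr}(B)$, with $\tilde\rho$ an arbitrary state if $B=0$.

Given $Z_i$ and the earlier steps, $A_i$ has expectation $Q_i\rho Q_i-Q_{i+1}\rho Q_{i+1}$. Therefore
$$\mathbb E_\rho B-\rho=\mathbb E_\rho\Bigl[\sum_{i=1}^l(A_i)_--Q_{l+1}\rho Q_{l+1}\Bigr].\tag{5.3}$$

Consider the event, of probability at least $1-2ln^{-6}$, on which (5.2) holds for all the batches. On this event, $\|Q_i\rho Q_i\|\le4\lambda_i$ for $i\le l+1$. This is clear for $i=1$. If it holds for some $i\le l$, then $\langle\rho,Q_i\rangle\le4r\lambda_i\wedge1$. So the operator norm errors of $Z_i$ and $Z_i'$ are at most
$$\varepsilon_i:=3\sqrt{\alpha(r\lambda_i\wedge1)}\le\lambda_i/4,$$
and hence $\|Q_{i+1}\rho Q_{i+1}\|\le\lambda_i+\varepsilon_i\le4\lambda_{i+1}$. In particular, $\|Q_{l+1}\rho Q_{l+1}\|_1\le576r^2\alpha$.

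On the same event, Weyl's inequality gives $\mathrm{rank}(R_i)\le r$. Moreover, $R_iZ_i'R_i\ge\lambda_iR_i/2$ and $\|Q_{i+1}Z_i'R_i\|\le2\varepsilon_i$. Thus, for all unit vectors $v$,
$$\langle A_iv,v\rangle\ge\frac{\lambda_i}2|R_iv|^2-4\varepsilon_i|R_iv|\ge-\frac{8\varepsilon_i^2}{\lambda_i}\ge-72r\alpha .$$
This quadratic form vanishes on $\ker R_i$, so $A_i$ has at most $r$ negative eigenvalues. It follows that $\|(A_i)_-\|_1\le72r^2\alpha$.

With $\Xi_i:=Z_i'-Q_i\rho Q_i$, the difference between $A_i$ and its conditional expectation is $R_i\Xi_i+Q_{i+1}\Xi_iR_i$. Its nuclear norm is at most $2r\varepsilon_i\le6r\sqrt\alpha$. Consequently, $\|B-\rho\|_1\le Clr\sqrt\alpha$ on the event considered.

We always have $\|A_i\|_1\le18m^2$. So the complementary event contributes at most $Cl^3m^4n^{-6}\le C\alpha$ to the norm of (5.3) and to $\mathbb E_\rho\|B-\rho\|_1^2$. We conclude that
$$\|\mathbb E_\rho B-\rho\|_1\le Clr^2\alpha,\qquad\mathbb E_\rho\|B-\rho\|_1^2\le Cl^2r^2\alpha.$$

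It remains to account for the normalization. The identity $\tilde\rho-\rho=(B-\rho)-\mathrm{tr}(B-\rho)\tilde\rho$ shows that $\|\tilde\rho-\rho\|_1\le2\|B-\rho\|_1$. Writing $\tilde\rho=\rho+(\tilde\rho-\rho)$ in its last term and taking expectations, we get
$$\|\mathbb E_\rho\tilde\rho-\rho\|_1\le2\|\mathbb E_\rho B-\rho\|_1+2\,\mathbb E_\rho\|B-\rho\|_1^2\le C(r\tau)^2\log^4n.\qquad\square$$

The power of $n$ in Theorem 3 is optimal. For any measurement of $n$ copies, the average of $\mathbb E_\rho\langle\tilde\rho,\rho\rangle$ over a random pure state is at most $(n+1)/(n+m)$ (see [2]). Hence $b_{1,1}(\tilde\rho)\ge2(m-1)/(n+m)$. We do not know the optimal dependence on $m$, $r$ and $k$ for sequential designs.

We finish with the example that motivated the question. Let $m$ be a power of 2 and let $X_j=m^{-1/2}\sigma^{(j)}$, where the $\sigma^{(j)}$ are sampled independently and uniformly from the $m^2$ tensor products of Pauli matrices. Here $k=2$. The estimator of [11], with domain $\mathcal S$, is
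$$\hat\rho=\pi(\hat Z),\qquad\hat Z:=\frac{m^2}n\sum_{j=1}^nY_jX_j .$$
For this design, the ranks $r\le5$ left out of Theorem 1 can also be treated.

**Corollary 2.** *For sampling from the Pauli basis, for all $n\ge1$, $2\le r\le m$, $p\in[1,\infty]$ and every physical estimator $\tilde\rho$,*
$$b_{p,r}(\tilde\rho)\ge c\,\phi_{p,r}\Bigl(\frac m{\sqrt n}\Bigr),\qquad\sup_{\rho\in\mathcal S_r}\mathbb E_\rho\|\hat\rho-\rho\|_p\le C\,\phi_{p,r}\Bigl(\frac m{\sqrt n}\Bigr).$$
*On the other hand, the projection $\check\rho$ onto a leading eigenvector of $\hat Z$ satisfies $b_{1,1}(\check\rho)\le Cm^2/n$.*

*Proof.* Let $\rho_0=uu^*$ be the tensor power of the qubit state with Bloch vector $(1,1,1)/\sqrt3$. The spectral projections of the design are $I_m$ and $(I_m\pm\sigma)/2$, where $\sigma\ne I_m$ is a Pauli product. Since $|\langle\sigma u,u\rangle|\le1/\sqrt3$, we have $\langle\rho_0,M\rangle\ge1/5$. So $\rho_0$ is a reference state of rank one. By Parseval's identity, $J(A)\le\frac{5n}{2m}\|A\|_2^2$ whenever $\mathrm{tr}(A)=0$. Thus (4.5) holds for this $u$ and all unit vectors $w\in F=u^\perp$.

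For $2\le r\le5$, we have $s=1$, and only Cases 1 and 2 of the proof of Theorem 1 occur. With these $\rho_0$ and $u$, they involve only states of rank at most 2 and are otherwise unchanged. This proves (4.1) for all $r\ge2$. The passage to general $p$ is the same, with 6 replaced by 2.

For the upper bounds, we may assume that $n\ge m^2$. For a unit vector $v$, the variable $m^2Y_j\langle X_jv,v\rangle$ is bounded by $m$ in absolute value and has second moment $m$. Let $\Xi:=\hat Z-\rho$. Bernstein's inequality and the net argument of Lemma 3 give $\mathbb E_\rho\|\Xi\|^2\le Cm^2/n$. The bound for $\hat\rho$ then follows from (5.1).

If $\rho$ is pure, its top eigenvalue is simple with spectral gap 1. The first order perturbation formula for its eigenprojection reads
$$\check\rho=\rho+\rho\,\Xi(I_m-\rho)+(I_m-\rho)\Xi\rho+W,\qquad\|W\|\le C\|\Xi\|^2,$$
where the bound on $W$ is trivial for $\|\Xi\|\ge1/4$. The linear terms have mean zero and $\mathrm{rank}(W)\le4$. Hence $\|\mathbb E_\rho\check\rho-\rho\|_1\le Cm^2/n$. □

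In particular, for $r\ge2$ the maximal bias of $\hat\rho$ is a constant fraction of its maximal error, and no physical estimator reduces it by more than a constant factor.
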